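# An iterated-logarithm threshold for estimating the dimensionality by iterated sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Li's regression model with a standardized regressor in $\mathbb R^p$ that satisfies the linearity condition and whose one-dimensional projections have bounded moments of some order $q>2$. No normality, sparsity or smoothness is assumed. Iterating sliced inverse regression yields a dimension $d_*$ lying between the usual rank and the dimensionality $K$. We first show that, when the corresponding projection of the regressor has no atoms, an estimator that avoids overestimation uniformly cannot exceed $d_*$, whatever the sample size $n$. We then let $p$ grow with $n$, the joint law of the indices and the response being fixed. For each $r\ge2$, the models with $K=d_*\le r$ admit a consistent estimator of $K$ if and only if $p=o(n\log_{r-1}n)$, where $\log_k$ is the $k$ times iterated logarithm. A penalized spectral statistic computed with complex weights attains this threshold.

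**Keywords** Consistency · Dimensionality · High dimension · Linearity condition · Sliced inverse regression

## 1 Introduction

Let $X$ be a random vector of $\mathbb R^p$ with mean zero and identity covariance, and let $Y$ be a real response. The model of Li (1991) is

$$Y=F(B'X,\varepsilon),\tag{1}$$

where $B$ is a $p\times K$ matrix with orthonormal columns, $F$ is unknown and $\varepsilon$ is independent of $X$. Sliced inverse regression (SIR) rests on the linearity condition

$$\mathbb E(X\mid B'X)=BB'X.\tag{2}$$

The dimensionality $K$ was first estimated by sequences of tests (Li, 1991; Schott, 1994; Bura and Cook, 2001). Nkiet (2008) showed that tests at fixed levels give an inconsistent estimator, and obtained a consistent one, for fixed $p$, by penalizing a sum of eigenvalues. Zhu et al. (2006) gave a penalized criterion allowing $p$ to grow slowly with $n$. These methods estimate the rank $d$ of the SIR matrix, which is only a lower bound for $K$. Two questions are therefore left. How much of $K$ can be established from (1) and (2)? And how many regressors can be tolerated?

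The SIR directions are not consistent unless $p/n\to0$ (Lin et al., 2018). Some functionals of a regression, such as the variance explained by the best linear predictor, can nevertheless be estimated when $p\gg n$ (Dicker, 2014; Kong and Valiant, 2018). It is also known that directions already found can be used to find new ones. Cook and Li (2002) did this under the linearity condition. For normal regressors, Troiani et al. (2024) and Damian et al. (2025) analysed the resulting hierarchy of subspaces and recovered it with $n$ at least of order $p$.

In Sect. 2 we consider the dimension $d_*$ reached by iterating SIR. Under a non-atomicity condition, we show that no larger lower bound for $K$ can be established. In Sect. 3, assuming moments of some order $q>2$, we estimate the dimension reached after $r\ge2$ iterations whenever

$$p=o(n\log_{r-1}n),\qquad\text{where }\log_0n=n,\quad\log_k=\log\circ\log_{k-1}.$$

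In Sect. 4 we prove that this condition cannot be weakened. Thus, among models with $K=d_*$, the worst-case threshold for $p$ is $n\log n$ when $K\le2$, $n\log\log n$ when $K\le3$, $n\log\log\log n$ when $K\le4$, and so on. The proofs are gathered in Sect. 5.

The thresholds are asymptotic and concern the hardest models; particular models may be easier. Also, standardization is harmless for fixed $p$, but when $p>n$ it amounts to knowing the mean and covariance of $X$.

## 2 Background and motivation

Fix $q>2$ and $\kappa>1$. Let $\mathcal M_p$ be the set of laws of $(X,Y)$ on $\mathbb R^p\times\mathbb R$ such that

$$\mathbb EX=0,\qquad\mathbb EXX'=I,\qquad\sup_{|w|=1}\mathbb E|\langle w,X\rangle|^q<\kappa .$$

The dimensionality $K$ of such a law is the smallest number of columns of a matrix $B$ satisfying (1) and (2). It is the usual dimensionality when (2) holds for the smallest effective dimension-reduction space. When $p=p_n$, we say that a sequence of laws in $\mathcal M_{p_n}$ has a *fixed core* if, for some choice of these minimal matrices, the law of $(B'X,Y)$ does not depend on $n$. The rest of the law may vary freely.

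Put $S_0=\{0\}$. With $\Pi_l$ the orthogonal projector onto $S_l$, define

$$S_l=\text{range of }\operatorname{Cov}\mathbb E(X\mid Y,\Pi_{l-1}X),\qquad d_l=\dim S_l .$$

So $S_l$ is the SIR space of the enlarged response $(Y,\Pi_{l-1}X)$, and $d\le d_1$ for any slicing. For normal $X$, these are the steps of order one in the leap decomposition of Damian et al. (2025).

We need explicit generators of $S_l$. Consider all triples $(I,\theta,t)$, where $I$ is an open interval with rational endpoints, $\theta\in\{0,\pi/2\}$, and $t$ is a finitely supported sequence of rationals. List them, allowing repetitions, as $(I_j,\theta_j,t_j)_{j\ge1}$ in such a way that $t_{jk}=0$ for $k>j$ and $\sum_k|t_{jk}|\le j$. Starting from $u_j^{(0)}=0$, put

$$v_j^{(l)}=\sum_kt_{jk}u_k^{(l-1)},\qquad u_j^{(l)}=\mathbb E\Big[\mathbb 1_{\{Y\in I_j\}}\cos\big(\theta_j+\langle v_j^{(l)},X\rangle\big)X\Big].\tag{3}$$

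**Lemma 1** *The spaces $S_l$ increase to a space $S_*$ of dimension $d_*\le K$, and $S_l=S_*$ for $l\ge d_*$. The projector $\Pi_*$ onto $S_*$ satisfies $\mathbb E(X\mid Y,\Pi_*X)=\Pi_*X$. The vectors $u_j^{(l)}$, $j\ge1$, span $S_l$, and their inner products depend only on the law of $(B'X,Y)$.*

The equality $d_*=K$ is weaker than the usual assumption $d=K$. For example, if $X$ is normal and $Y=\operatorname{sgn}(X_1+X_1X_2)$, then $d_1=1$ and $d_2=K=2$. The next result shows that $d_*$ is the right target.

**Theorem 1** *Fix $n$ and $p$. Let $\widehat K$ be an estimator based on $n$ independent observations such that $P(\widehat K>K)\le\alpha$ for every law in $\mathcal M_p$. Then $P(\widehat K>d_*)\le\alpha$ for every law in $\mathcal M_p$ under which $\Pi_*X$ has no atoms.*

The proof hides the response in the fine structure of $\Pi_*X$, an idea used by Shah and Peters (2020) for conditional independence testing. What matters here is that this can be done while preserving (2). The theorem does not exclude going beyond $d_*$ under further assumptions, such as smoothness.

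## 3 A consistent estimator

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Fix $r\ge2$ and put $\rho=1+p/n$. Choose $L=L_n$ such that

$$L\to\infty,\qquad L^3\rho\le\log_{r-1}n.\tag{4}$$

This is possible exactly when $p=o(n\log_{r-1}n)$. Put

$$J=\lceil\log L\rceil,\qquad T=n^{1/L},\qquad \bar X_i=X_i\mathbb 1_{\{|X_i|^2\le Lp\}}.$$

For $z\in\mathbb C$, let $c_T(z)$ be the projection of $\cos z$ onto the disc of radius $T$. Since $|\sin z|\le1+|\cos z|$, the function $c_T$ is $(T+1)$-Lipschitz. On $\mathbb C^p$, the product $\langle u,v\rangle=\sum_k u_kv_k$ is *bilinear*, while $|\cdot|$ is the Hermitian norm.

Draw independent weights $\omega_i$, equal to $1+\mathrm i$ or $1-\mathrm i$ with equal probabilities. They satisfy

$$\mathbb E\omega_i=1,\qquad\mathbb E\omega_i^2=0,\qquad|\omega_i|^2=2.$$

Take $2r$ consecutive blocks of $m=\lfloor n/2r\rfloor$ observations. Starting from $\widehat u_j^{(0)}=0$, define for $j\le J$ and $l=1,\dots,r$

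$$\widehat v_j^{(l)}=\sum_kt_{jk}\widehat u_k^{(l-1)},\qquad
\widehat u_j^{(l)}=\frac1m\sum_{i\in\text{block }l}\omega_i\,\mathbb 1_{\{Y_i\in I_j\}}\,c_T\big(\theta_j+\langle\widehat v_j^{(l)},\bar X_i\rangle\big)\bar X_i .$$

Compute $\check u_j^{(l)}$ in the same way from the other $r$ blocks. Let $\widehat\xi_\ell$ be the sum of the $J-\ell$ smallest singular values of

$$\widehat G=\big(\operatorname{Re}\langle\widehat u_j^{(r)},\check u_k^{(r)}\rangle\big)_{j,k\le J}.$$

Using a penalization of the kind proposed by Nkiet (2008), we define

$$\widehat d_r=\text{the smallest minimizer over }0\le\ell\le J\text{ of }\ \widehat\xi_\ell+\ell L^{-1/4}.\tag{5}$$

When $p\gg n$, the error in $\widehat v_j^{(l)}$ is much longer than $v_j^{(l)}$ itself. With unit weights it would bias the cosine by a factor depending on the unknown law of $X$. The complex weights make the square of each projected error have mean close to zero, and this removes the bias. Adding imaginary noise to remove a bias is due to Stefanski (1989), for a normal error of known variance. Here the error is not normal, its covariance is unknown, and it must pass through several nonlinear steps.

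To describe one step, we introduce some conventions. We may assume $q\le3$. Constants $c,C>0$ depend only on $r,q,\kappa$, and all bounds are uniform over $\mathcal M_p$. By (4), $\log T\ge(\log n)^{2/3}$, so $J$, $L$ and $\rho$ are $T^{o(1)}$, while $T=n^{o(1)}$. A quantity is *negligible* if it is $O(T^{-k})$ for every fixed $k$; in particular, $n^{-c}$ is negligible. We write $\mathbf P$ for integration over a fresh copy of $(\bar X,Y)$, and $\mathbb E_{i-1}$ for expectation given $(X_k,Y_k,\omega_k)_{k<i}$.

A *noise of level* $\lambda\ge1$ is a sum

$$\zeta=\sum_{i\le n}\zeta_i,\qquad\zeta_i=\omega_i\eta_i-\mathbb E_{i-1}\eta_i,$$

where $\eta_i\in\mathbb C^p$ is a function of $(X_k,Y_k,\omega_k)_{k<i}$ and $(X_i,Y_i)$, and where almost surely, for all unit $w\in\mathbb C^p$,

$$\mathbb E_{i-1}|\langle w,\eta_i\rangle|^2\le\frac\lambda{n^2},\qquad
\mathbb E_{i-1}|\langle w,\eta_i\rangle|^q\le\frac{T^C}{n^q},\qquad
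|\eta_i|\le\frac{T^C}{\sqrt n}.\tag{6}$$

**Lemma 2** *Assume (4). Let $\zeta$ be a noise of level $\lambda$, with $\sigma^2:=\lambda L\rho=o(\log T)$. For a nonrandom interval $I$, real $\theta$ and $v\in\mathbb R^p$, put*

$$g(x,y)=\mathbb 1_{\{y\in I\}}\cos(\theta+\langle v,x\rangle),\qquad h(x,y)=\mathbb 1_{\{y\in I\}}\,c_T(\theta+\langle v+\zeta,x\rangle).$$

*(i) For each fixed $s\ge2$ and large $n$, $\mathbb E\mathbf P|h|^s\le\exp(C_s\sigma^2)$.*

*(ii) There is a nonrandom matrix $D$ with $\|D\|\le1$ such that $\mathbb E|\mathbf P(h\bar X)-\mathbf P(g\bar X)-D\zeta|$ is negligible.*

Thus a noise is transmitted linearly, even when its norm tends to infinity. Each step also creates a new noise of exponentially larger level, which accounts for the iterated logarithm.

**Theorem 2** *Let $r\ge2$ and assume (4). Then $P(\widehat d_r>d_r)\to0$ uniformly over $\mathcal M_p$. For every sequence with a fixed core, $P(\widehat d_r=d_r)\to1$.*

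## 4 Optimality of the threshold

We now construct two models that cannot be told apart beyond the threshold. The function

$$z\mapsto\prod_{k\ge1}\Big(\frac{\sin(zk^{-3/2})}{zk^{-3/2}}\Big)^2$$

is the characteristic function of a bounded random variable. It is $O(e^{-c|z|^{2/3}})$, because each factor with $k^{3/2}\le|z|/e$ is at most $e^{-2}$. After rescaling, it gives an even probability density $f$ with variance one, with $f(z)\le Ce^{-\sqrt{|z|}}$, and whose Fourier transform is supported in some interval $[-a_0,a_0]$.

For $a>2a_0$, put $\nu(z)=f(z)\cos(az)$. The Fourier transform of $\nu$ is supported in $\{a/2\le|t|\le2a\}$, so all moments of $\nu$ vanish. Let $W$ have density $f$, and let $\delta=\pm1$ satisfy $\mathbb E(\delta\mid W)=\cos(aW)$. Then $\delta$ is a fair sign. Given $\delta$, the variable $W$ has density $f+\delta\nu$, which has the same moments as $f$.

* **Model A.** Draw a class $j$ uniformly from $\{1,\dots,r\}$. The coordinates of $Z\in\mathbb R^r$ are standard normal, independent of each other and of $(W,\delta)$, except that $Z_{j-1}=W$ when $j\ge2$. Put $Y=\operatorname{sgn}Z_1$ if $j=1$, and $Y=j\delta\operatorname{sgn}Z_j$ if $j\ge2$.

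* **Model B.** The same, except that in class $r$ the sign $\delta$ is replaced by an independent fair sign.

In both models, $X=BZ+(I-BB')\xi$, where $B$ is $p\times r$ with orthonormal columns and $\xi$ is an independent standard normal vector. Both belong to $\mathcal M_p$ if

$$\kappa>\kappa_q:=(\|W\|_q+\|\xi_1\|_q)^q,$$

a constant that does not depend on $a$, $r$ or $p$. Hiding a law with prescribed moments along a random direction is a familiar device (see Diakonikolas et al., 2017). Here it is chained, so that each index masks the next one.

In Model A, the vector $\mathbb E[Y\mathbb 1_{\{|Y|=1\}}X]$ is a nonzero multiple of the first column of $B$. For $j\ge2$, the vector $\mathbb E[Y\mathbb 1_{\{|Y|=j\}}\cos(aZ_{j-1})X]$ is a nonzero multiple of the $j$th column. Hence $K=d_*=r$. In Model B, $Z_r$ is independent of $(Z_1,\dots,Z_{r-1},Y)$, and the same computation gives $K=d_*=r-1$.

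The following two lemmas measure how well a sign $\delta$ can be predicted. Let $N=N_n$ satisfy $n/N\to0$ and $N\le n^2$. Let $b$ be a random unit vector of $\mathbb R^N$, and let $\mathcal D$ be any data, possibly dependent on $b$. Take independent copies $(W_i,\delta_i)$ of $(W,\delta)$ and independent standard normal vectors $\xi_i$, all independent of $(b,\mathcal D)$. Put

$$V_i=W_ib+(I-bb')\xi_i,\qquad
\Delta=\mathbb E\big[\mathbb E(\delta_n\mid\mathcal D,V_1,\dots,V_n,\delta_1,\dots,\delta_{n-1})^2\big].\tag{7}$$

**Lemma 3** *Let $b$ be uniform and $\mathcal D=(U_i,\operatorname{sgn}\langle b,U_i\rangle)_{i\le n}$, where the $U_i$ are independent standard normal vectors, independent of $b$. There is $c_0>0$, not depending on $a$, such that for large $n$*

$$\Delta\le C\exp(-c_0a^2N/n)+C/N.$$

We say that $\mathcal D$ is *$\ell$-bounded* if, for some probability $\mu$, the law of $(b,\mathcal D)$ has density at most $e^\ell$ with respect to the product of the uniform law and $\mu$.

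**Lemma 4** *If $\mathcal D$ is $\ell$-bounded with $\sqrt n\le\ell\le n$, then for large $n$*

$$\Delta\le\exp\big(-(N/\ell)^{1/25}\big)+Cn^{-2}.$$

**Theorem 3** *Let $r\ge2$ and $c>0$, and let $a$ be a sufficiently large constant. If $p\ge cn\log_{r-1}n$, there is a distribution for $B$ under which the total variation distance between the laws of the sample in Models A and B tends to zero.*

Theorems 2 and 3 give our main result.

**Corollary 1** *Let $r\ge2$, $q>2$, $\kappa>\kappa_q$ and $p_n\ge r$. The following are equivalent:*

*(i) some estimator satisfies $P(\widehat K=K)\to1$ for every sequence in $\mathcal M_{p_n}$ with a fixed core and $K=d_*\le r$;*

*(ii) $p_n=o(n\log_{r-1}n)$.*

## 5 Proofs

### 5.1 Proof of Lemma 1

A vector $w$ is orthogonal to $S_l$ if and only if

$$\mathbb E(\langle w,X\rangle\mid Y,\Pi_{l-1}X)=0.\tag{8}$$

In that case $\langle w,v\rangle=\mathbb E\langle w,X\rangle\langle v,X\rangle=0$ for all $v\in S_{l-1}$. Hence $S_{l-1}\subset S_l$. Once two consecutive spaces are equal the sequence is constant, so $S_l=S_*$ for $l\ge d_*$. At the limit, $\mathbb E(X\mid Y,\Pi_*X)$ lies in $S_*$ and therefore equals $\Pi_*X$.

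By (1) and (2), $\mathbb E(X\mid Y,B'X)=BB'X$. By induction, $S_l$ lies in the range of $B$, and $u_j^{(l)}$ is the image under $B$ of the vector that (3) defines for the pair $(B'X,Y)$. This gives $d_*\le K$ and the statement on inner products.

Finally, suppose that the $u_k^{(l-1)}$ span $S_{l-1}$. Their rational combinations are dense in $S_{l-1}$. So $w$ is orthogonal to all the $u_j^{(l)}$ if and only if

$$\mathbb E\big[\mathbb 1_{\{Y\in I\}}e^{\mathrm i\langle v,X\rangle}\langle w,X\rangle\big]=0$$

for all $v\in S_{l-1}$ and all rational intervals $I$. By uniqueness of Fourier transforms, this is equivalent to (8). ∎

### 5.2 Proof of Theorem 1

Let $P$ be the given law and $Z=\Pi_*X$. Choose a measurable $F_*$ such that $(Z,F_*(Z,U))$ has the law of $(Z,Y)$ when $U$ is uniform and independent of $Z$. Since $Z$ has no atoms, $S_*$ can be partitioned into $k$ Borel cells of probability $1/k$. Attach independent uniform variables $U_1,\dots,U_k$ to the cells.

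Given these variables, define a law $Q_k$ as follows. Draw $Z$ as under $P$. Put $Y=F_*(Z,U_j)$ if $Z$ lies in cell $j$. Then draw $X$ from its conditional law under $P$ given $(Z,Y)$. Under $Q_k$, the response is a function of $\Pi_*X$, and $\mathbb E(X\mid\Pi_*X)=\Pi_*X$ by Lemma 1. Both properties persist when $Q_k$ is reweighted by a bounded positive function of $(Z,Y)$.

A sample from the mixture $\mathbb EQ_k^{\otimes n}$ can be coupled with one from $P^{\otimes n}$ so that they agree unless two observations share a cell. Their total variation distance is thus at most $n^2/k$. Moreover, $Q_k\psi\to P\psi$ in probability as $k\to\infty$, for every $P$-integrable $\psi$. For bounded $\psi$, this holds because the mean is $P\psi$ and the variance is at most $\|\psi\|_\infty^2/k$. The general case follows by truncation.

It remains to standardize $Q_k$. Let

$$M=\mathbb E_P\big[(X,XX'-I)\mid Z,Y\big],$$

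regarded as a vector of the linear span of its support, and put $\psi=M/(1+|M|)$. Then $PM=0$, and $P(M\psi')$ is positive definite. Hence

$$\lambda_k=-\{Q_k(M\psi')\}^{-1}Q_kM\to0\quad\text{in probability}.$$

When $|\lambda_k|<1$, let $Q_k'$ be the probability proportional to $(1+\langle\lambda_k,\psi\rangle)Q_k$. It satisfies $Q_k'M=0$, so $X$ is standardized under $Q'_k$.

The density of $Q_k'$ with respect to $Q_k$ tends uniformly to one, in probability. Using a finite net of the unit sphere and the convergence of $Q_k|X|^q$, we get $Q_k'|\langle w,X\rangle|^q\to P|\langle w,X\rangle|^q$ in probability, uniformly in $|w|=1$. So, with probability tending to one, $Q_k'$ belongs to $\mathcal M_p$ and has dimensionality at most $d_*$. The event $\{\widehat K>d_*\}$ then has probability at most $\alpha$ under $Q_k'$. Letting $k\to\infty$ proves the theorem. ∎

### 5.3 Proof of Lemma 2

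For real $x$ with $|x|^2\le Lp$, put $z_i=\langle x,\zeta_i\rangle$. Following McLeish (1974), we compare $e^{\pm\mathrm i\langle x,\zeta\rangle}$ with the martingales

$$\mathcal E_k^\pm(x)=\prod_{i\le k}(1\pm\mathrm iz_i).$$

*Moments.* By (6),

$$\mathbb E_{i-1}z_i=0,\qquad\mathbb E_{i-1}|z_i|^2\le2\sigma^2/n,\qquad\mathbb E_{i-1}|z_i|^q\le T^Cn^{-q/2},\qquad|z_i|\le T^C.$$

Since $q>2$ and $T=n^{o(1)}$, it follows that

$$\mathbb E_{i-1}|z_i|^s=O(n^{-1-c})\quad\text{for every fixed }s\ge q.\tag{9}$$

The inequality $|1\pm\mathrm iz|^s\le1\mp s\operatorname{Im}z+C_s(|z|^2+|z|^s)$ now gives, uniformly in $k$ and $x$,

$$\mathbb E|\mathcal E_k^\pm(x)|^s\le\exp(C_s\sigma^2)=T^{o(1)}.\tag{10}$$

*Comparison.* Take $x=\bar X$, independent of the sample. Because $\mathbb E\omega_i^2=0$, we have

$$\mathbb E_{i-1}z_i^2=-\langle x,\mathbb E_{i-1}\eta_i\rangle^2.$$

As $|\mathbb E_{i-1}\eta_i|^2\le\lambda/n^2$ and $\mathbf P\bar X\bar X'\preceq I$, the modulus of this quantity has $\mathbf P$-mean at most $\lambda/n^2$. By (9), the martingale $\sum_i(z_i^2-\mathbb E_{i-1}z_i^2)$ has second moment $O(n^{-c})$, and $\sum_i|z_i|^3$ has mean $O(n^{-c})$.

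Expand the logarithm of the product. After decreasing $c$, we find that, outside an event of joint probability $O(n^{-c})$,

$$e^{\pm\mathrm i\langle\bar X,\zeta\rangle}=\mathcal E_n^\pm(\bar X)\,\big(1+O(n^{-c})\big).$$

By (10), the probability that $|\mathcal E_n^\pm(\bar X)|>T/2$ is negligible. Put $\vartheta=\theta+\langle v,x\rangle$ and

$$h_*(x,y)=\tfrac12\mathbb 1_{\{y\in I\}}\big(e^{\mathrm i\vartheta}\mathcal E_n^+(x)+e^{-\mathrm i\vartheta}\mathcal E_n^-(x)\big).$$

Outside an event of negligible probability, the projection in $c_T$ is inactive and $|h-h_*|=O(Tn^{-c})$. On that event we use $|h|\le T$, (10) and the Cauchy–Schwarz inequality. Thus

$$\mathbb E\mathbf P|h-h_*|^s\ \text{ is negligible for every fixed }s\ge2.\tag{11}$$

Together with (10), this proves (i).

*Linearization.* For any complex function $\psi$,

$$|\mathbf P(\psi\bar X)|\le(\mathbf P|\psi|^2)^{1/2}.\tag{12}$$

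By (11), we may therefore replace $h$ by $h_*$ in (ii). Take $D=-\mathbf P(\mathbb 1_{\{Y\in I\}}\sin\vartheta\,\bar X\bar X')$, so that $\|D\|\le1$. It suffices to show that, for nonrandom $\psi$ with $|\psi|\le1$, the vector

$$R=\mathbf P\big[\psi\,(\mathcal E_n^\pm-1\mp\mathrm i\langle\bar X,\zeta\rangle)\bar X\big]$$

has negligible second moment. We have

$$R=\pm\mathrm i\sum_iA_i\zeta_i,\qquad A_i=\mathbf P\big[\psi\,(\mathcal E_{i-1}^\pm-1)\bar X\bar X'\big].$$

The terms are martingale differences. With $\|\cdot\|_F$ the Frobenius norm and $\widetilde X$ another fresh copy of $\bar X$, this gives

$$\mathbb E|R|^2\le\frac{2\lambda}{n^2}\sum_i\mathbb E\|A_i\|_F^2,\qquad
\mathbb E\|A_i\|_F^2\le\mathbb E\big[\langle\bar X,\widetilde X\rangle^2|\gamma_i(\bar X,\widetilde X)|\big],\tag{13}$$

where $\gamma_i(x,\tilde x)$ is the Hermitian covariance of $\mathcal E_{i-1}^\pm(x)$ and $\mathcal E_{i-1}^\pm(\tilde x)$.

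By (10), $|\gamma_i|\le T$ for large $n$. Put $\Sigma_k=\mathbb E_{k-1}\zeta_k\zeta_k^*$, so that $\|\Sigma_k\|_F\le2\lambda\sqrt p/n^2$. Orthogonality of martingale increments gives

$$\gamma_i(x,\tilde x)=\sum_{k<i}\mathbb E\Big[\mathcal E_{k-1}^\pm(x)\,\overline{\mathcal E_{k-1}^\pm(\tilde x)}\;x'\Sigma_k\tilde x\Big].$$

We also have $\mathbb E|\bar X'\Sigma_k\widetilde X|^2\le\mathbb E\|\Sigma_k\|_F^2$. So (10) and the Cauchy–Schwarz inequality yield

$$\|\gamma_i(\bar X,\widetilde X)\|_2\le2T\lambda\sqrt p/n=O(n^{-1/3}).$$

Interpolating with the bound $T$ gives $\|\gamma_i(\bar X,\widetilde X)\|_{q/(q-2)}=O(n^{-c})$. The moment assumption gives $\|\langle\bar X,\widetilde X\rangle\|_q^2\le CLp$. By Hölder's inequality in (13), $\mathbb E|R|^2\le C\lambda L\rho\,n^{-c}$, which is negligible. ∎

### 5.4 Proof of Theorem 2

Let $\bar u_j^{(l)}$ and $\bar v_j^{(l)}$ be defined by (3) with $\bar X$ in place of $X$. The vectors $u_j^{(l)}$ and $\bar u_j^{(l)}$ have norm at most one. Since $P(|X|^2>Lp)\le1/L$,

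$$\max_{j\le J}|\bar u_j^{(l)}-u_j^{(l)}|\le L^{-1/2}+J\max_{j\le J}|\bar u_j^{(l-1)}-u_j^{(l-1)}|.$$

Consequently,

$$\max_{j\le J}|\bar u_j^{(r)}-u_j^{(r)}|\le rJ^rL^{-1/2}.\tag{14}$$

For a sufficiently large constant $C$, define

$$\lambda_1=C,\qquad\sigma_l^2=J^2\lambda_lL\rho,\qquad\lambda_{l+1}=\exp(C\sigma_l^2).$$

We claim that $\sigma_l^2=o(L^{-1}\log_{r-l}n)$ for $1\le l\le r-1$. For $l=1$, this follows from (4). If it holds for some $l\le r-2$, then $\sigma_{l+1}^2=(\log_{r-l-1}n)^{o(1)}$, which gives it for $l+1$. In particular,

$$\sigma_l^2=o(\log T)\quad(l\le r-1),\qquad\lambda_r=T^{o(1)}.\tag{15}$$

We now prove by induction on $l\le r$ that

$$\widehat u_j^{(l)}=\bar u_j^{(l)}+\zeta_j^{(l)}+e_j^{(l)}\qquad(j\le J),\tag{16}$$

where $\zeta_j^{(l)}$ is a noise of level $\lambda_l$ built on the first $l$ blocks, and $\max_j|e_j^{(l)}|$ is negligible in probability. For $l=1$, take $e_j^{(1)}=0$ and $\eta_i=m^{-1}\mathbb 1_{\{Y_i\in I_j\}}\cos\theta_j\,\bar X_i$ on the first block.

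Assume (16) for some $l<r$. Then $\widehat v_j^{(l+1)}$ is the sum of $\bar v_j^{(l+1)}$, a noise $\zeta$ of level $J^2\lambda_l$, and an error of norm at most $J\max_k|e_k^{(l)}|$. Let $g_j$ and $h_j$ be the corresponding functions in Lemma 2, which applies by (15). Put

$$\widehat g_j(x,y)=\mathbb 1_{\{y\in I_j\}}\,c_T\big(\theta_j+\langle\widehat v_j^{(l+1)},x\rangle\big),\qquad s=\frac{2q}{q-2}.$$

The function $c_T$ is bounded by $T$ and is $(T+1)$-Lipschitz. Hence the norms of $\widehat g_j-h_j$ in $L^2(\mathbf P)$ and $L^s(\mathbf P)$ are negligible in probability, uniformly in $j\le J$. By (12) and Lemma 2(ii), up to errors of the same kind,

$$\mathbf P(\widehat g_j\bar X)=\bar u_j^{(l+1)}+D\zeta,$$

and $D\zeta$ is a noise of level $J^2\lambda_l$.

Let $\Omega_j$ be the event $\{\|\widehat g_j\|_{L^s(\mathbf P)}\le\exp(C'\sigma_l^2)\}$, with $C'$ large. It depends only on the first $l$ blocks. By Lemma 2(i) and Markov's inequality, all the $\Omega_j$ hold with probability at least $1-Je^{-\sigma_l^2}-o(1)$. This tends to one, because $\sigma_l^2\ge L$. On $\Omega_j$,

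$$\widehat u_j^{(l+1)}-\mathbf P(\widehat g_j\bar X)=\sum_{i\in\text{block }l+1}(\omega_i\eta_i-\mathbb E_{i-1}\eta_i),\qquad
\eta_i=m^{-1}\mathbb 1_{\Omega_j}\,\widehat g_j(\bar X_i,Y_i)\bar X_i .$$

By Hölder's inequality, these $\eta_i$ satisfy the first condition of (6) with level $\lambda_{l+1}$. The other two conditions follow from $|\widehat g_j|\le T$. Adding $D\zeta$, which is built on earlier blocks, proves (16) for $l+1$.

The same expansion holds for the $\check u_k^{(r)}$, with independent noises. For two independent noises $\zeta,\check\zeta$ of level $\lambda_r$, and for $|u|\le1$,

$$\mathbb E|\langle u,\zeta\rangle|^2\le\frac{2\lambda_r}n,\qquad
\mathbb E|\zeta|^2\le2\lambda_r\rho,\qquad
\mathbb E|\langle\zeta,\check\zeta\rangle|^2\le\frac{4\lambda_r^2\rho}n.$$

By (15), $\max_{j,k}|\widehat G_{jk}-\langle\bar u_j^{(r)},\bar u_k^{(r)}\rangle|$ is therefore negligible in probability. Let $G$ be the Gram matrix of $(u_j^{(r)})_{j\le J}$. With (14), we obtain

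$$L^{1/4}\|\widehat G-G\|\to0\quad\text{in probability, uniformly over }\mathcal M_p.$$

The estimator (5) is the number of singular values of $\widehat G$ that exceed $L^{-1/4}$. As $G$ has rank at most $d_r$, the first assertion follows from Weyl's inequality. For a fixed core with $d_r\ge1$, Lemma 1 shows that $G$ eventually contains a fixed principal submatrix of rank $d_r$. Its $d_r$th eigenvalue is then bounded away from zero, which proves the second assertion. ∎

### 5.5 Proof of Lemma 3

Let $\varphi_\tau$ be the centered normal density with variance $\tau^2$. We first show that

$$\|\nu*\varphi_\tau\|_1\le\exp(1-c_1a^2\tau^2),\tag{17}$$

with $c_1>0$ absolute. Choose a Schwartz function $\psi$ whose Fourier transform equals $1/(\mathrm it)$ for $1/2\le|t|\le2$, and put $\psi_a(z)=\psi(az)$. Comparing Fourier transforms gives $\nu*\varphi_\tau=\nu*\psi_a^{*k}*\varphi_\tau^{(k)}$ for every $k$. Since $\|\varphi_\tau^{(k)}\|_1\le\sqrt{k!}\,\tau^{-k}$, the left side of (17) is at most $\{\|\psi\|_1\sqrt k/(a\tau)\}^k$. Taking $k=\lfloor\{a\tau/(e\|\psi\|_1)\}^2\rfloor$ proves (17).

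Let $\mathbf X$ be the matrix with rows $U_1,\dots,U_n,V_1,\dots,V_{n-1}$. Let $\mathcal R$ be its row space and $A$ the projection of $b$ onto $\mathcal R$. Adding $A$ to the conditioning in (7) can only increase $\Delta$.

We have $|A|\le|\mathbf Xb|/s_{\min}(\mathbf X)$. The coordinates of $\mathbf Xb$ are independent, with unit second moment and bounded eighth moment. So $|\mathbf Xb|^2\le3n$ except with probability $O(n^{-2})$. The restriction of $\mathbf X$ to $b^\perp$ is a standard normal matrix. The smallest singular value of a $k\times k'$ standard normal matrix, with $k\le k'$, is at least $\sqrt{k'}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence

$$P(|A|^2>6n/N)=O(n^{-2})=O(1/N).\tag{18}$$

The likelihood of $\mathbf X$ and its associated signs depends on $b$ only through $A$. Given these data and $A$, the direction of $b-A$ is thus uniform in $\mathcal R^\perp$. By rotation invariance, the projection of $V_n$ onto $\mathcal R^\perp$ informs on $\delta_n$ only through its squared norm. This squared norm equals $t^2+\chi$. Here $t$ is the coordinate of $V_n$ along $b-A$, so $\mathbb Et^4\le C$. The variable $\chi$ is chi-squared with $k=N-2n$ degrees of freedom. It is independent of the earlier data, $A$, $\delta_n$, $t$ and the projection of $V_n$ onto $\mathcal R$.

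The Fisher information for location of this chi-squared law is $1/\{2(k-4)\}$. Replacing $t^2+\chi$ by $\chi$ therefore changes the joint law by at most $C/N$ in squared Hellinger distance. Now let $O$ be any observation, and let $p_\pm$ be its joint densities with the events $\{\delta_n=\pm1\}$. Then

$$\mathbb E\big[\mathbb E(\delta_n\mid O)^2\big]=\int\frac{(p_+-p_-)^2}{p_++p_-},$$

which lies between $\int(\sqrt{p_+}-\sqrt{p_-})^2$ and twice this integral. By the triangle inequality, $\Delta\le4\Delta'+C/N$, where $\Delta'$ is the quantity obtained after the replacement.

After the replacement, only the projection of $V_n$ onto $\mathcal R$ is informative. It equals $W_nA$ plus a normal vector with covariance $I-AA'$ on $\mathcal R$. It is thus equivalent to an observation of $W_n$ with independent normal error of variance $\tau^2=(1-|A|^2)/|A|^2$. Bounding the square of the conditional mean by its absolute value gives $\Delta'\le\mathbb E\|\nu*\varphi_\tau\|_1$. The result follows from (17) and (18). ∎

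### 5.6 Proof of Lemma 4

Put $M=(N/\ell)^{1/8}$, which tends to infinity, and $O=(\mathcal D,(V_i,\delta_i)_{i<n})$. We first show that two draws from the posterior law of $b$ given $O$ are nearly orthogonal.

Let $P_0$ be the law under which $\mathcal D$ has law $\mu$, the $V_i$ are standard normal and the $\delta_i$ are fair signs, all independent. Write $\varphi=\varphi_1$. With respect to the product of the uniform law and $P_0$, the pair $(b,O)$ has a density

$$\Lambda_b\le e^\ell\prod_{i<n}\frac{f+\delta_i\nu}{\varphi}(\langle b,V_i\rangle).$$

Put $C_1=\mathbb EW^4+1$ and

$$\Lambda_b^\circ=\Lambda_b\mathbb 1_{\{\sum_{i<n}\langle b,V_i\rangle^4\le C_1n\}},\qquad\bar\Lambda=\int\Lambda_b\,db,\qquad\pi(db)=\Lambda_b^\circ\,db/\bar\Lambda .$$

Thus $\pi$ is a restriction of the posterior law. By a fourth moment bound for $\sum_iW_i^4$, its missing mass has mean $O(n^{-2})$.

Let $b,\tilde b$ be unit vectors with $t=\langle b,\tilde b\rangle\in(-1,1)$. The standard bivariate normal density with correlation $t$, divided by $\varphi(w)\varphi(\tilde w)$, equals

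$$\frac1{\sqrt{1-t^2}}\exp\Big(\frac{2tw\tilde w-t^2(w^2+\tilde w^2)}{2(1-t^2)}\Big)\le\frac1{\sqrt{1-t^2}}\exp\Big(\frac{tw\tilde w}{1+|t|}\Big).$$

Let $W_i,\widetilde W_i$ be conditionally independent given $\delta_i$, each with density $f+\delta_i\nu$, and put $y_i=tW_i\widetilde W_i/(1+|t|)$. Then $\mathbb Ey_i=0$ and $\mathbb Ey_i^2\le t^2$. On the event $\Omega$ where both sums of fourth powers are at most $C_1n$, we have $\sum_i y_i^2\le C_1nt^2$. Since $e^y\le(1+y+y^2)e^{y^2}$ for all real $y$,

$$\mathbb E_0\Lambda_b^\circ\Lambda_{\tilde b}^\circ\le e^{2\ell}(1-t^2)^{-n/2}\,\mathbb E\big[\mathbb 1_\Omega\, e^{\sum_i y_i}\big]\le e^{2\ell}(1-t^2)^{-Cn}.$$

For independent uniform $b,\tilde b$, the density of $t$ is at most $\sqrt N(1-t^2)^{(N-3)/2}$. Since $n/N\to0$ and $NM^{-6}=\ell M^2$,

$$\iint_{|t|>M^{-3}}\mathbb E_0\Lambda_b^\circ\Lambda_{\tilde b}^\circ\,db\,d\tilde b\le2\sqrt N\,e^{2\ell-\ell M^2/4}\le e^{-\ell M^2/5}.$$

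Under the true law, $P(\bar\Lambda<x)\le x$. Splitting according to whether $\bar\Lambda<e^{-\ell M^2/10}$ gives

$$\mathbb E\,(\pi\otimes\pi)(|t|>M^{-3})\le2e^{-\ell M^2/10}.\tag{19}$$

We turn to $\Delta$, which is at most $\mathbb E|\mathbb E(\delta_n\mid O,V_n)|$. The latter is the expected $L^1$ norm, under the standard normal law of $\mathbb R^N$, of the posterior average of $(\nu/\varphi)(\langle b,\cdot\rangle)$. Replace the posterior by $\pi$, restrict $\nu$ to $[-M,M]$, and bound the $L^1$ norm by the $L^2$ norm. With $h_k$ the orthonormal Hermite polynomials and $c_k=\int_{-M}^Mh_k\nu$, this gives

$$\Delta\le Cn^{-2}+P(|W|>M)+\Big(\mathbb E\iint\sum_{k\ge0}c_k^2t^k\,d\pi\,d\pi\Big)^{1/2}.\tag{20}$$

The three-term recurrence gives $|h_k(w)|\le(1+|w|)^k$. For $k\le M^{1/3}$, we use the vanishing moments of $\nu$ to obtain

$$|c_k|\le C\int_{|w|>M}(1+|w|)^ke^{-\sqrt{|w|}}\,dw\le e^{-\sqrt M/4}.$$

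For $k>M^{1/3}$, we use $|c_k|\le(1+M)^k$. So the series in (20) is at most $Ce^{-M^{1/3}}$ in modulus when $|t|\le M^{-3}$. For every $t$, it is at most $\int_{-M}^M\nu^2/\varphi\le Ce^{M^2/2}$. By (19) and $\ell\ge\sqrt n$, we conclude that

$$\Delta\le Cn^{-2}+Ce^{-M^{1/3}/2}.$$

As $M^{1/3}=(N/\ell)^{1/24}\to\infty$, the lemma follows. ∎

### 5.7 Proof of Theorem 3

Put $N=\lfloor cn\log_{r-1}n/r\rfloor$. Take $r$ disjoint groups of $N$ coordinates of $\mathbb R^p$. Draw the columns $b_1,\dots,b_r$ of $B$ independently, with $b_j$ uniform on the unit sphere of group $j$.

We may give the statistician $n$ observations from each class, since the original sample can be simulated from these. In class $j$, the coordinates outside groups $j-1$ and $j$ are independent standard normal variables and can be discarded. In Model A, the data from classes $1,\dots,j$ are then

$$\mathcal D_1=\big(U_i^1,\operatorname{sgn}\langle b_1,U_i^1\rangle\big)_{i\le n},\qquad
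\mathcal D_{j+1}=\Big(\mathcal D_j,\big(V_i^j,\,U_i^{j+1},\,\delta_i^j\operatorname{sgn}\langle b_{j+1},U_i^{j+1}\rangle\big)_{i\le n}\Big).$$

Here the $U_i^j$ are standard normal, and the pairs $(V_i^j,\delta_i^j)$ are generated from $b_j$ as in (7). Model B differs only in that the $\delta_i^{r-1}$ are replaced by independent fair signs.

Let $\Delta_j$ be the quantity (7) for $(b_j,\mathcal D_j)$, and put

$$\beta_i=\mathbb E(\delta_i^j\mid\mathcal D_j,V_1^j,\dots,V_n^j,\delta_1^j,\dots,\delta_{i-1}^j).$$

By exchangeability and Jensen's inequality, $\mathbb E\beta_i^2\le\Delta_j$. Given $\mathcal D_j$ and the $V_i^j$, the density of the signs with respect to fair signs is $R_j=\prod_i(1+\delta_i^j\beta_i)$. Therefore

$$\mathbb E\log R_j\le\sum_i\mathbb E\beta_i^2\le n\Delta_j,\qquad\mathbb E(\log R_j)_+\le n\Delta_j+1.\tag{21}$$

By Pinsker's inequality, the total variation distance between the two models is at most

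$$(n\Delta_{r-1}/2)^{1/2}.\tag{22}$$

By Lemma 3, if $a$ is large enough, then $\Delta_1\le(\log_{r-2}n)^{-101}+C/N$ for large $n$. For $r=2$, this shows that (22) tends to zero.

Let $r\ge3$, and put $\epsilon_j=(\log_{r-1-j}n)^{-50}$ for $1\le j\le r-2$. We have $\Delta_1\le\epsilon_1^2$. Suppose that $\Delta_j\le\epsilon_j^2$ for some $j\le r-2$. Let $\mu$ be the law that $\mathcal D_{j+1}$ would have if its last $n$ signs were fair and independent of the rest. With respect to the product of the uniform law and $\mu$, the pair $(b_{j+1},\mathcal D_{j+1})$ has density $R_j$. By (21),

$$P(\log R_j>n\epsilon_j)\le2\epsilon_j .$$

Condition the law of this pair on $\{\log R_j\le n\epsilon_j\}$, and generate all later variables from it as before. In each model, this changes the law of the data by at most $2\epsilon_j$ in total variation. The bounds (21) at later steps and (22) remain valid for the modified laws.

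Now $\mathcal D_{j+1}$ is $\ell$-bounded with $\ell=n\epsilon_j+1$. For large $n$, we have $\sqrt n\le\ell\le n$ and $N/\ell\ge1/\epsilon_j$. Lemma 4 gives

$$\Delta_{j+1}\le\exp\big(-(\log_{r-1-j}n)^2\big)+Cn^{-2}.$$

This is at most $\epsilon_{j+1}^2$ if $j<r-2$, and it is $O(n^{-2})$ if $j=r-2$. By (22), the distance between the original models is at most $4\sum_j\epsilon_j+O(n^{-1/2})$, which tends to zero. ∎

### 5.8 Proof of Corollary 1

Assume (ii). Then $L=(\rho^{-1}\log_{r-1}n)^{1/3}$ satisfies (4). If $K=d_*\le r$, Lemma 1 gives $d_r=K$, and Theorem 2 gives (i).

If (ii) fails, there is $c>0$ such that $p_n\ge cn\log_{r-1}n$ along a subsequence. By Theorem 3, the error probabilities of any estimator in Models A and B, averaged over $B$, have sum at least $1-o(1)$ along this subsequence. Hence, for one of the two models and suitable nonrandom matrices $B_n$, the error probability does not tend to zero. This sequence has a fixed core and satisfies $K=d_*\le r$, so (i) fails. ∎
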